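\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,times}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ind}{\mathbf{1}}

\title{The Optimal Utility Ratio of Differentially Private Set Union}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private learning over an unknown domain starts by selecting a vocabulary. Each user holds up to $k$ {\em keys} (e.g., words or features), and the goal is to report many of the keys in the data under user-level $(\eps,\delta)$-differential privacy. Dick et al.\ (NeurIPS 2025) measure an algorithm by its {\em utility ratio}: the smallest fraction, over all datasets, that it attains of the best utility possible on that dataset. The optimal ratio is $1$ for $k=1$, and its order was open for every $k\ge2$. We show that it is
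\[
\Theta\left(\frac{\log\log(\eps/\delta)}{k\,\log(\eps/\delta)}\right)
\]
for all $k\geq 2$, $\eps\le1$ and $\delta\le\eps/k^4$. Thus no ratio independent of $\delta$ is possible, even with two keys per user. The bound is attained, separately for every key, by a near-linear time algorithm. In contrast, every algorithm that looks only at the frequencies of keys has a ratio that is polynomially small in $\delta/\eps$. We also determine how the ratio improves when the algorithm has a slightly larger privacy budget than its competitors.
\end{abstract}

\section{Introduction}

Many learning tasks have no public list of the tokens, features or labels that occur in the data. The list has to be learned from the data, and must then be protected like any other output. This is the {\em differentially private set union} problem~\cite{KKMN09,GGK20}, also called partition selection or domain discovery.

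The setting is as follows. A dataset $D$ consists of users, each of whom holds a {\em bag} of at most $k$ keys. The {\em frequency} $w_x$ of a key $x$ is the number of users that hold it. An algorithm may only report keys of positive frequency, and it must be $(\eps,\delta)$-differentially private (DP) with respect to adding or removing a user. Its utility is the expected number of reported keys.

Privacy limits the probability of reporting a key of frequency $i$ to a value $\pi_i$, which grows geometrically from $\pi_1=\delta$ and becomes constant around $i=\eps^{-1}\ln(\eps/\delta)$. When $k=1$, a single algorithm meets this limit for all keys on all datasets~\cite{CGSS21,DVGM22}. For general $k$, Dick, Kaplan, Kulesza, Stemmer, Sun and Suresh~\cite{DKK25} showed that the utility $\Pi(D):=\sum_x\pi_{w_x}$ is attained on any given $D$ by an algorithm tailored to $D$, but that no algorithm attains it everywhere. They defined the {\em utility ratio} of an algorithm $M$ as $\inf_D \E|M(D)|/\Pi(D)$. This is the factor by which $M$ competes with every private algorithm on every dataset.

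\begin{problem}\label{main:prob}
What is the largest utility ratio of an $(\eps,\delta)$-DP algorithm when each user holds up to $k\ge2$ keys?
\end{problem}

The natural baseline splits the privacy budget and treats each key optimally with parameters $(\eps/k,\delta/k)$. This slows the geometric growth by a factor of $k$, and the resulting ratio is only $O((\delta/\eps)^{1-1/k})$. On the negative side, \cite{DKK25} showed that the ratio has to fall with $k$, as $O(1/k)$ in suitable regimes. To our knowledge it was open, already for $k=2$ and $\eps=1$, whether the optimal ratio is a constant, a power of $\delta$, or something in between.

\subsection{Our Contributions}

Throughout, we write $L:=\ln(\eps/\delta)$ and assume that $\eps\le1$.

\paragraph{The optimal ratio.}
We resolve Problem~\ref{main:prob} up to absolute constants for all $k\ge2$ and $\delta\le\eps/k^4$. The answer is $\Theta(\ln L/(kL))$ (Theorem~\ref{main:thm}). Some relation between $k$ and $\delta$ is needed for this to hold, since publishing each bag with probability $\delta$ has ratio at least $\delta$ for every $k$.

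\paragraph{An efficient algorithm with a per-key guarantee.}
Our algorithm, {\em Sample-and-Retire} (Section~\ref{alg:sec}), makes one pass over the keys in sorted order. It gives every key the full budget $\eps$, caps the reporting probabilities, and discards a user as soon as one of their keys is reported. {\em Every} key $x$ is reported with probability at least $\frac{\ln L}{12kL}\pi_{w_x}$. The guarantee therefore extends to all nonnegative weightings of the keys, such as the probability mass that the vocabulary covers at test time.

\paragraph{A matching impossibility result.}
In Section~\ref{limit:sec} we construct, for any private algorithm and small enough $\delta$, a dataset with $\Pi(D)=\Omega(kL/\ln L)$ on which the algorithm reports at most $7$ keys in expectation. In particular, the optimal ratio tends to $0$ with $\delta$ for every fixed $k\ge2$.

\paragraph{The value of extra budget.}
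Both bounds extend to competing with $((1-\gamma)\eps,\delta)$-DP algorithms. For $\gamma$ up to a small constant, the optimal ratio is $\Theta((\gamma+\ln L/L)/k)$. Hence a constant-factor advantage in $\eps$, with no advantage in $\delta$, suffices for ratio $\Omega(1/k)$. An advantage of $1+o(1)$ does not.

\paragraph{Frequencies alone do not suffice.}
The benchmark $\Pi(D)$ depends only on the frequencies, and so does the optimal algorithm for $k=1$. We show in Section~\ref{baseline:sec} that for $k\ge2$ every such algorithm has ratio $O((\delta/\eps)^{1/5})$.

\section{Related Work}

The closest work is~\cite{DKK25}, which introduced the problem we solve. Besides the results above, it gives an algorithm for very large $\eps$, and a bicriteria algorithm that samples keys at rate $1/k$. The latter attains ratio $\Omega(1/k)$ against a benchmark whose privacy parameters are smaller by logarithmic factors.

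The probabilities $\pi_i$ were derived independently by Desfontaines et al.~\cite{DVGM22} and Cohen et al.~\cite{CGSS21}. The latter also derived the optimal probabilities when reporting is capped by a sampling rate. The probabilities that our algorithm uses are an instance of their solution.

Most work on set union with $k>1$ distributes a unit of weight from each user over their keys and then thresholds noisy totals~\cite{KKMN09,GGK20,CCEZ25}. Dick, Joseph and Raman~\cite{DJR26} bound the missing mass of one such method, and Kulkarni~\cite{Kul26} studies limits of the weighting policies of~\cite{GGK20}. These works use other measures of utility.

Discarding users once they take part in a positive answer is a known device. It underlies the private set cover algorithm of Gupta et al.~\cite{GLMRT10} and the sparse vector variant of Kaplan, Mansour and Stemmer~\cite{KMS21}. Ghazi et al.~\cite{GKKMS24} use the fact that such algorithms are private in one direction at no extra cost. Here we cannot afford to lose even a constant factor in $\eps$, and we obtain the other direction from the cap. Our impossibility proofs are packing arguments~\cite{HT10}, applied inside an event whose probability is already close to $\delta$.

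\section{Preliminaries}

\subsection{Private Set Union}

Keys come from a countably infinite domain with a fixed public order (say, strings). A dataset is a finite multiset of bags, one per user, and each bag is a set of at most $k$ keys. Two datasets are neighbors if one is obtained from the other by adding a user.

\begin{definition}[\cite{DMNS06,DKMMN06}]
An algorithm $M$ is $(\eps,\delta)$-DP if $\Pr[M(D)\in T]\le e^\eps\Pr[M(D')\in T]+\delta$ for all neighbors $D,D'$ and all sets $T$ of outputs.
\end{definition}

A {\em set union algorithm} always outputs a subset of $\{x: w_x>0\}$. We assume from now on that
\[
k\ge2,\qquad 0<\eps\le1,\qquad 0<\delta\le\eps/8,\qquad 0\le\gamma\le1/2 .
\]

\subsection{Reporting Probabilities}

The optimal probabilities for $k=1$ are given by $\pi_0=0$ and
\begin{equation}\label{pi:eq}
\pi_i=\min\{1,\ e^\eps\pi_{i-1}+\delta,\ 1+e^{-\eps}(\pi_{i-1}+\delta-1)\} .
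\end{equation}
Their geometric phase is described by the increasing function
\[
h(t):=\delta\,\frac{e^{\eps t}-1}{e^\eps-1},\qquad t\ge0 ,
\]
which satisfies
\begin{equation}\label{h:eq}
h(s+t)=e^{\eps t}h(s)+h(t)\qquad\text{and}\qquad h(t)\le e^{\eps t-L} .
\end{equation}
We write $\pi'_i$ and $h'$ for the same quantities with $\eps':=(1-\gamma)\eps$ in place of $\eps$. The following elementary facts are proved in Appendix~\ref{prelimproof:sec}.

\begin{lemma}\label{facts:lemma}
Let $M$ be an $(\eps,\delta)$-DP set union algorithm.
\begin{enumerate}
\item[(a)] If $D$ is obtained by adding $t$ users to $D_0$, then $\Pr[M(D)\in T]\le e^{\eps t}\Pr[M(D_0)\in T]+h(t)$ for every $T$.
\item[(b)] If at most $t$ users of $D$ hold a key from a set $U$, then $\Pr[M(D)\cap U\neq\emptyset]\le h(t)$.
\item[(c)] For all $i$, $\min\{h'(i),1/2\}\le\pi'_i\le\min\{h'(i),1\}$.
\item[(d)] For $w=\lceil L/\eps'\rceil$, we have $\pi'_w\ge1/2$ and $h(w)\le e^{2\gamma L+1}$.
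\end{enumerate}
\end{lemma}

\subsection{The Utility Ratio}

\begin{definition}
Let $\Pi_\gamma(D):=\sum_x\pi'_{w_x}$. The utility ratio of $M$ with advantage $\gamma$ is
\[
u_\gamma(M):=\inf_{D:\ \Pi_\gamma(D)>0}\ \frac{\E|M(D)|}{\Pi_\gamma(D)} .
\]
We denote by $u^*_\gamma$ its supremum over all $(\eps,\delta)$-DP set union algorithms.
\end{definition}

Problem~\ref{main:prob} is the case $\gamma=0$. Our main result is the following.

\begin{theorem}\label{main:thm}
For all $k\ge2$, $0<\eps\le1$, $0<\delta\le\eps/k^4$ and $0\le\gamma\le1/200$,
\[
u^*_\gamma=\Theta\left(\frac1k\left(\gamma+\frac{\ln L}{L}\right)\right),
\]
where the implied constants are absolute.
\end{theorem}

The theorem follows from Theorems~\ref{alg:thm} and~\ref{limit:thm} below. The latter assumes $L\ge4000$. For smaller $L$, both $L$ and $k\le e^{L/4}$ are bounded, so it suffices that $u^*_\gamma\le1$. This holds because a dataset with one user and one key has $\E|M(D)|\le\delta=\Pi_\gamma(D)$.

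\section{Sample-and-Retire}\label{alg:sec}

\begin{algorithm}[h]
\caption{Sample-and-Retire}\label{sar:alg}
\DontPrintSemicolon
\KwIn{Dataset $D$, parameters $(\eps,\delta)$ and $k$, cap $\theta\in(0,1/4]$}
\KwOut{A set $S$ of keys}
Let $p_i:=\min\{\theta,h(i)\}/k$ for $i\ge0$\;
$S\gets\emptyset$; mark all users as active\;
\ForEach{key $x$ of $D$, in the public order}{
 $a\gets$ the number of active users that hold $x$\;
 With probability $p_a$: add $x$ to $S$ and retire all active users that hold $x$\;
}
\Return{$S$}
\end{algorithm}

After sorting the (key, user) pairs, Algorithm~\ref{sar:alg} runs in linear time. Its probabilities satisfy $p_0=0$ and
\begin{equation}\label{p:eq}
p_{i+1}=\min\{\theta/k,\ e^\eps p_i+\delta/k\} .
\end{equation}
These are the optimal probabilities of~\cite{CGSS21} for parameters $(\eps,\delta/k)$ when keys are sampled at rate $\theta/k$. Note that $\delta$ is divided among the keys of a user but $\eps$ is not.

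A user affects the run in two ways. The first reported key in their bag becomes more likely, by a factor of about $e^\eps$, and the user is then retired. The earlier keys in the bag become less likely to be skipped. The two effects have opposite signs, and the cap keeps the second one small. This gives the following (the proofs for this section are in Appendix~\ref{algproof:sec}).

\begin{lemma}\label{privacy:lemma}
For every $\theta\in(0,1/4]$, Algorithm~\ref{sar:alg} is an $(\eps,\delta)$-DP set union algorithm.
\end{lemma}

The cap also limits the harm done by retirement, since each user is retired with probability at most $\theta$.

\begin{lemma}\label{perkey:lemma}
On every dataset, Algorithm~\ref{sar:alg} reports each key $x$ with probability at least
\[
\frac1{2k}\min\{\theta,\ h((1-2\theta)w_x)\} .
\]
\end{lemma}

Losing a $2\theta$ fraction of its users costs a key of frequency about $L/\eps$ a factor of about $e^{-2\theta L}$. We choose $\theta$ so that this loss is no worse than the loss from the cap itself.

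\begin{theorem}\label{alg:thm}
With $\theta=\max\{\gamma/2,\ \ln L/(4L)\}$, Algorithm~\ref{sar:alg} reports each key $x$ of every dataset with probability at least
\[
\frac1{12k}\left(\gamma+\frac{\ln L}{L}\right)\pi'_{w_x} .
\]
\end{theorem}

\section{Limitations of Private Set Union}\label{limit:sec}

Algorithm~\ref{sar:alg} rarely reports two keys of frequency about $L/\eps$ that share many users. We show that no algorithm can do much better (the proofs are in Appendix~\ref{limitproof:sec}).

\begin{theorem}\label{limit:thm}
Let $L\ge4000$, $2\le k\le e^{L/4}$ and $\gamma\le1/200$. For every $(\eps,\delta)$-DP set union algorithm $M$ there is a dataset $D$ with
\[
\E|M(D)|\le7\qquad\text{and}\qquad\Pi_\gamma(D)\ge\frac{k}{144\,(\gamma+\ln L/L)} .
\]
\end{theorem}

\subsection{A Random Dataset}

Let $b:=\lfloor k/2\rfloor$. The construction has integer parameters $\Delta,R\ge2$, $m,m_0\ge1$ and $n_0\ge k$. Let $\Gamma$ be the graph formed by one {\em large} clique $K$ on $\Delta+1$ vertices and $R-1$ {\em small} cliques on $\Delta$ vertices each, all disjoint. It has $R\Delta+1$ vertices. Removing any vertex of $K$ leaves $R$ identical cliques.

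Fix $n:=n_0+bR\Delta$ disjoint {\em blocks} of $k$ keys each. Assign $b$ blocks to each vertex of $\Gamma$, uniformly at random and using no block twice. For each vertex $v$, let $A_v$ consist of one uniformly random key from each of its blocks, chosen independently. We call these $N:=b(R\Delta+1)$ keys {\em planted}, and the remaining keys of the $n$ blocks {\em idle}. The dataset $D$ contains
\begin{itemize}
\item for each of the $n$ blocks, $m_0$ users whose bag is that block;
\item for each edge $uv$ of $\Gamma$, $m$ users whose bag is $A_u\cup A_v$.
\end{itemize}
All bags have size at most $k$. The keys planted in $K$ have frequency $w:=m_0+\Delta m$, those planted in small cliques have frequency $w-m$, and idle keys have frequency $m_0$.

\subsection{Properties of the Output}

We say that an output $S$ is {\em clean} if it contains no idle key. It {\em hits} a vertex $v$ if $S\cap A_v\ne\emptyset$, and it hits a set of vertices if it hits one of them.

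\begin{lemma}\label{hidden:lemma}
Let $M$ be an $(\eps,\delta)$-DP set union algorithm and let $S=M(D)$. The following bounds hold, with probabilities taken over both $D$ and $M$.
\begin{enumerate}
\item[(a)] For every vertex $v\notin K$,
\[\Pr[S\text{ is clean and hits }v]\le h(w-m) .\]
\item[(b)] For every vertex $v$,
\[\Pr[S\text{ is clean and }|S\cap A_v|\ge2]\le h(w)/n_0+h(w-m_0) .\]
\item[(c)] For every vertex $v\in K$,
\[\Pr[S\text{ is clean, hits $v$, hits $K\setminus\{v\}$, and hits no small clique}]\le h(w)/R+h(w-m_0) .\]
\end{enumerate}
\end{lemma}

The idea is to remove the users on the edges at $v$. An event that is likely on $D$ must already have some probability on the smaller dataset. On that dataset, however, the algorithm cannot tell which keys belong to $A_v$, or which of the $R$ cliques $v$ is attached to. It has to divide a very small amount of probability among all the possibilities.

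We will choose $m_0$ small enough that the output is almost always clean. Part (a) then says that small cliques are rarely hit, part (c) that at most one vertex of $K$ is hit, and part (b) that at most one key of that vertex is reported. These conclusions need only $\eps m=O(\gamma L+\ln L)$. This leaves room for $\Delta=\Omega(L/(\gamma L+\ln L))$, and the benchmark counts all $b(\Delta+1)$ keys planted in $K$.

\section{Comparison with Frequency-Based Baselines}\label{baseline:sec}

Call an algorithm {\em frequency-based} if its output distribution depends on $D$ only through the frequencies $(w_x)$. Budget splitting is an example. It reports a key of frequency $i$ with probability at most $e^{\eps i/k-L}$. On a dataset with a single key of frequency $\lceil L/\eps\rceil$ its utility is therefore $O((\delta/\eps)^{1-1/k})$, while $\Pi(D)\ge1/2$. A polynomial loss is unavoidable for the whole class (the proof is in Appendix~\ref{baselineproof:sec}).

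\begin{theorem}\label{baseline:thm}
Let $k\ge2$ and $L\ge4$. Every frequency-based $(\eps,\delta)$-DP set union algorithm $M$ has $u_0(M)\le44\,(\delta/\eps)^{1/5}$.
\end{theorem}

The baseline does better on very frequent keys, which Algorithm~\ref{sar:alg} reports with probability at most $\theta/k$. The two can be combined. Tossing a fair coin to choose between Algorithm~\ref{sar:alg} and any other $(\eps,\delta)$-DP algorithm is again $(\eps,\delta)$-DP, and it keeps half the utility of each on every dataset.

\section*{Conclusion}

We determined the optimal utility ratio of private set union, up to constant factors, for $\eps\le1$ and $\delta\le\eps/k^4$. Allowing a second key per user costs a factor of $\Theta(L/\ln L)$, and further keys cost a factor proportional to their number. We did not optimize the constants, and the impossibility result takes effect only for very small $\delta$. The leading constant, and the optimal ratio for larger $\eps$ or larger $k$, are not determined by our results.

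\appendix

\section{Proofs: Preliminaries}\label{prelimproof:sec}

\begin{proof}[Proof of Lemma~\ref{facts:lemma}]
Part (a) follows by applying the DP inequality $t$ times, since $h(t)=\delta\sum_{j<t}e^{\eps j}$ for integer $t$. For (b), let $D_0$ be $D$ without the users that hold a key of $U$. Then $M(D_0)$ never meets $U$, and (a) applies.

For (c), the upper bound is immediate from the recurrence by induction. For the lower bound, consider the increasing maps $p\mapsto e^{\eps'}p+\delta$ and $p\mapsto1+e^{-\eps'}(p+\delta-1)$. They cross at $p=(1-\delta)/(1+e^{\eps'})$, where their value is $(e^{\eps'}+\delta)/(1+e^{\eps'})\ge1/2$. To the left of this point the first map is the smaller one. Hence $\pi'_i\ge\min\{e^{\eps'}\pi'_{i-1}+\delta,\,1/2\}$, and induction gives the claim.

For (d), we use $e^{\eps'}-1\le(e-1)\eps$ and $e^{-L}\le1/8$ to get
\[
h'(w)\ge\frac{\delta(e^L-1)}{(e-1)\eps}=\frac{1-e^{-L}}{e-1}\ge\frac12 ,
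\]
so $\pi'_w\ge1/2$ by (c). Also $\eps w\le L/(1-\gamma)+1\le L+2\gamma L+1$, and \eqref{h:eq} gives the bound on $h(w)$.
\end{proof}

\section{Proofs: Sample-and-Retire}\label{algproof:sec}

\begin{proof}[Proof of Lemma~\ref{privacy:lemma}]
The algorithm only reports keys of its input. Let $D'$ be $D$ with an additional user whose bag is $B$, and let $P$ and $P'$ be the respective output distributions. Since $p_0=0$, we may view both runs as passing over all the keys of $D'$.

Fix a set $S$ of these keys. Let $a_x$ be the number of users of $D$ that hold $x$ and hold no key of $S$ that precedes $x$. Then
\[
P(S)=\prod_{x\in S}p_{a_x}\prod_{x\notin S}(1-p_{a_x}) .
\]
The same formula gives $P'(S)$, except that $a_x$ is replaced by $a_x+1$ for each $x\in B$ that is not preceded by a key of $S\cap B$. We call these keys {\em affected}. There are at most $k$ of them. At most one of them is in $S$, namely the first key of $S\cap B$.

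We first bound $P'$ in terms of $P$. The sequence $(p_i)$ is non-decreasing, so the factors of affected keys outside $S$ can only decrease. If $S\cap B=\emptyset$, this gives $P'(S)\le P(S)$. Otherwise let $x$ be the first key of $S\cap B$, and let $Q_x(S)$ be the product of all factors of $P(S)$ other than that of $x$. By \eqref{p:eq},
\[
P'(S)\le p_{a_x+1}\,Q_x(S)\le e^\eps P(S)+\frac\delta k\,Q_x(S) .
\]
On the sets that contain $x$, the product $Q_x$ is the output distribution of a run on $D$ in which $x$ is reported regardless of its coin. Its total mass is therefore $1$. Summing over $S\in T$ gives
\[
P'(T)\le e^\eps P(T)+|B|\,\delta/k\le e^\eps P(T)+\delta .
\]

We now bound $P$ in terms of $P'$. From \eqref{p:eq} we have $p_a\ge e^{-\eps}p_{a+1}-\delta/k$. Using $\theta\le1/4$ and $\delta\le\eps/8\le(1-e^{-\eps})/4$, we get
\[
p_{a+1}-p_a\le\frac{(1-e^{-\eps})\theta+\delta}{k}\le\frac{1-e^{-\eps}}{2k} .
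\]
Since $1-p_a\ge1/2$, it follows that
\[
\frac{1-p_{a+1}}{1-p_a}\ge1-\frac{1-e^{-\eps}}{k} .
\]
The factor of an affected key in $S$ can only increase. Therefore, by Bernoulli's inequality,
\[
P'(S)\ge\left(1-\frac{1-e^{-\eps}}{k}\right)^kP(S)\ge e^{-\eps}P(S) .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{perkey:lemma}]
Each key is reported with probability at most $\theta/k$. A user is retired only when one of their at most $k$ keys is reported, which happens with probability at most $\theta$. The expected number of holders of $x$ that are retired before $x$ is reached is thus at most $\theta w_x$. By Markov's inequality, with probability at least $1/2$ there are at least $(1-2\theta)w_x$ active holders when $x$ is reached. In that case $x$ is reported with probability at least $\min\{\theta,h((1-2\theta)w_x)\}/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{alg:thm}]
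We have $(\gamma+\ln L/L)/6\le\theta\le1/4$. By Lemma~\ref{perkey:lemma}, and since $\pi'_i\le1$, it suffices to show that
\begin{equation}\label{goal:eq}
h((1-2\theta)i)\ge\theta\,\pi'_i\qquad\text{for all integers }i\ge1 .
\end{equation}

Suppose first that $\theta=\gamma/2$. Since $\eps'\ge\eps/2$,
\[
h((1-\gamma)i)=\frac{e^{\eps'}-1}{e^\eps-1}\,h'(i)\ge\frac{h'(i)}{1+e^{\eps/2}}\ge\frac{\pi'_i}{3}\ge\theta\,\pi'_i .
\]

Now suppose that $\theta=\ln L/(4L)$, so that $\theta<1/8$. Let $t_1$ solve $h(t_1)=1$. Then
\[
\eps t_1=\ln\left(1+\frac{e^\eps-1}{\delta}\right)\le\ln\left(1+(e-1)e^L\right)\le L+1 .
\]
Let $t:=\min\{i,t_1\}$. For integer $i$ we have $h'(i)\le h(i)$, so Lemma~\ref{facts:lemma}(c) gives $\pi'_i\le h(t)$. For $\lambda\in[0,1]$ and $y>0$, concavity of $1-e^{-y}$ gives
\[
\frac{e^{\lambda y}-1}{e^y-1}=e^{-(1-\lambda)y}\,\frac{1-e^{-\lambda y}}{1-e^{-y}}\ge\lambda e^{-(1-\lambda)y} .
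\]
We apply this with $\lambda=1-2\theta$ and $y=\eps t$:
\[
h((1-2\theta)i)\ge h((1-2\theta)t)\ge(1-2\theta)e^{-2\theta(L+1)}h(t)\ge\frac{1-4\theta}{\sqrt L}\,\pi'_i\ge\frac{\pi'_i}{2\sqrt L} .
\]
Finally, $1/(2\sqrt L)\ge\theta$ because $\ln L\le2\sqrt L$. This proves \eqref{goal:eq}.
\end{proof}

\section{Proofs: Limitations of Private Set Union}\label{limitproof:sec}

\begin{proof}[Proof of Lemma~\ref{hidden:lemma}]
Fix a vertex $v$. Let $D_0$ be $D$ without the users on the edges at $v$, and let $t$ be the number of these users. Then $m_0+t=w$ if $v\in K$, and $m_0+t=w-m$ otherwise. Let $F$ be the union of the $n_0$ blocks that are not assigned to any vertex other than $v$. Both $D_0$ and $F$ are determined by $(A_u)_{u\ne v}$. Let $S_0=M(D_0)$. We make three observations.

First, in $D_0$ the keys of each block of $F$ are held only by the $m_0$ users of that block. By Lemma~\ref{facts:lemma}(b),
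\begin{equation}\label{rare:eq}
\Pr[S_0\cap F\ne\emptyset]\le n_0\,h(m_0) .
\end{equation}

Second, conditioned on $(A_u)_{u\ne v}$ and $S_0$, the set $A_v$ still consists of one uniform key from each of $b$ uniformly chosen distinct blocks of $F$. A given key of $F$ is in $A_v$ with probability $b/(n_0k)\le1/n_0$. Two given distinct keys are both in $A_v$ with probability at most $b(b-1)/(n_0(n_0-1)k^2)\le1/n_0^2$. Hence
\begin{equation}\label{guess:eq}
\Pr\big[S_0\cap F\subseteq A_v\ \big|\ (A_u)_{u\ne v},\,S_0\big]\le
\begin{cases}
1/n_0&\text{if }|S_0\cap F|\ge1,\\
1/n_0^2&\text{if }|S_0\cap F|\ge2 .
\end{cases}
\end{equation}

Third, let $T$ be a set of outputs that may depend on all the sets $A_u$, and suppose that $\Pr[S_0\in T]\le\alpha\,h(m_0)$. Applying Lemma~\ref{facts:lemma}(a) for each choice of the sets $A_u$ and averaging gives
\begin{equation}\label{lift:eq}
\Pr[S\in T]\le\alpha\,e^{\eps t}h(m_0)+h(t) .
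\end{equation}
By \eqref{h:eq}, the right-hand side equals $h(m_0+t)$ when $\alpha=1$, and it is always at most $\alpha\,h(w)+h(w-m_0)$.

We now prove the three parts. Let $T_1$ be the set of outputs $U$ with $\emptyset\ne U\cap F\subseteq A_v$. All keys of $F\setminus A_v$ are idle, so every clean output that hits $v$ is in $T_1$.

(a) By \eqref{rare:eq} and \eqref{guess:eq}, $\Pr[S_0\in T_1]\le h(m_0)$. Apply \eqref{lift:eq} with $\alpha=1$.

(b) Let $T_2$ consist of the outputs $U\in T_1$ with $|U\cap F|\ge2$. By \eqref{rare:eq} and \eqref{guess:eq}, $\Pr[S_0\in T_2]\le h(m_0)/n_0$. Apply \eqref{lift:eq} with $\alpha=1/n_0$.

(c) The graph $\Gamma-v$ consists of $R$ cliques $K_1,\ldots,K_R$ of size $\Delta$, where $K_1=K\setminus\{v\}$. Let $G_j$ be the set of outputs that meet $F$, hit $K_j$, and hit no $K_i$ with $i\ne j$. These sets are disjoint and are determined by $(A_u)_{u\ne v}$.

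Exchange the sets $A_u$ of $K_1$ with those of $K_j$, along a fixed bijection between the two cliques. This preserves the distribution of $(A_u)_{u\ne v}$, leaves $F$ and the multiset $D_0$ unchanged, and exchanges $G_1$ with $G_j$. So $\Pr[S_0\in G_j]$ is the same for all $j$, and by \eqref{rare:eq} it is at most $n_0h(m_0)/R$. By \eqref{guess:eq}, $\Pr[S_0\in G_1\cap T_1]\le h(m_0)/R$. The event in (c) implies $S\in G_1\cap T_1$. Apply \eqref{lift:eq} with $\alpha=1/R$.
\end{proof}

We next combine these bounds into a bound on the size of the output.

\begin{lemma}\label{size:lemma}
In the setting of Lemma~\ref{hidden:lemma},
\begin{align*}
\E|S|\ \le\ 1&+(N+k)\,n\,h(m_0)+N\left(\frac{h(w)}{n_0}+h(w-m_0)\right)\\
&+(\Delta+2)R\Delta\,h(w-m)+(\Delta+1)\left(\frac{h(w)}{R}+h(w-m_0)\right).
\end{align*}
\end{lemma}

\begin{proof}
Let $J$ be the number of blocks from which $S$ contains an idle key. The idle keys of a block are held by only $m_0$ users, so $\E J\le n\,h(m_0)$ by Lemma~\ref{facts:lemma}(b). If $S$ is not clean, then $J\ge1$ and $|S|\le N+kJ\le(N+k)J$.

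Suppose that $S$ is clean. Then $|S|$ is at most the number of vertices that are hit, plus $b$ times the number of vertices $v$ with $|S\cap A_v|\ge2$. Let $Y$ be the number of hit vertices outside $K$. If $Y\ge1$, at most $Y+\Delta+1\le(\Delta+2)Y$ vertices are hit. If $Y=0$, then either at most one vertex is hit, or every hit vertex $v$ satisfies the event $C_v$ of Lemma~\ref{hidden:lemma}(c). For clean $S$ we therefore have
\[
|S|\le1+b\sum_v\ind[|S\cap A_v|\ge2]+(\Delta+2)Y+\sum_{v\in K}\ind[C_v] .
\]
Take expectations over the clean and the unclean outcomes, and apply Lemma~\ref{hidden:lemma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit:thm}]
Let $w:=\lceil L/\eps'\rceil$ and $Z:=\lceil Le^{2\gamma L}\rceil$. By Lemma~\ref{facts:lemma}(d), $\pi'_w\ge1/2$ and $h(w)\le Z$. Since $L\ge4000$ and $\gamma\le1/200$,
\begin{equation}\label{Z:eq}
\ln Z\le\ln(2L)+2\gamma L\le\min\{L/80,\ 2(\gamma L+\ln L)\} .
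\end{equation}
We set
\[
R:=Z^2,\quad n_0:=kZ^4,\quad m:=\left\lceil\frac{5\ln Z}{\eps}\right\rceil,\quad
\Delta:=\left\lfloor\frac{\eps w-\ln(kZ^4)}{\eps m}\right\rfloor,\quad m_0:=w-\Delta m .
\]
We have $\eps w-\ln(kZ^4)\ge L-L/4-L/20\ge L/2$ and $\eps m\le6\ln Z$. Hence
\begin{equation}\label{Delta:eq}
\Delta+1\ge\frac{L}{12\ln Z}\ge\frac{1}{24\,(\gamma+\ln L/L)} .
\end{equation}
By \eqref{Z:eq}, the first inequality also shows that $\Delta\ge2$. In the other direction, $\Delta\le\eps w/5\le2L/5$, so $\Delta+2\le Z$. It follows that $N\le kZ^3$ and $n\le2kZ^4$. The definitions of $m$ and $\Delta$ give
\[
Z^5\le e^{\eps m}\le eZ^5\qquad\text{and}\qquad kZ^4\le e^{\eps m_0}\le kZ^4e^{\eps m}\le ekZ^9 .
\]
In particular $m_0\ge1$. By \eqref{h:eq} we have $h(w-j)\le e^{-\eps j}h(w)$ for $0\le j\le w$, and so
\[
h(w-m)\le Z^{-4},\qquad h(w-m_0)\le\frac1{kZ^3},\qquad h(m_0)\le ekZ^9e^{-L} .
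\]
We can now bound the four terms of Lemma~\ref{size:lemma}:
\begin{align*}
(N+k)\,n\,h(m_0)&\le4e\,k^3Z^{16}e^{-L}\le4e\cdot e^{3L/4+L/5-L}\le1,\\
N\big(h(w)/n_0+h(w-m_0)\big)&\le kZ^3\cdot2/(kZ^3)=2,\\
(\Delta+2)R\Delta\,h(w-m)&\le Z^4\cdot Z^{-4}=1,\\
(\Delta+1)\big(h(w)/R+h(w-m_0)\big)&\le Z\cdot2/Z=2 .
\end{align*}
Thus $\E|S|\le7$, and some dataset $D$ in the support of the construction has $\E|M(D)|\le7$.

Every dataset in the support has $b(\Delta+1)$ keys of frequency $w$. Using $b\ge k/3$ and \eqref{Delta:eq},
\[
\Pi_\gamma(D)\ge\frac{b(\Delta+1)}2\ge\frac{k}{144\,(\gamma+\ln L/L)} .\qedhere
\]
\end{proof}

\section{Proofs: Frequency-Based Baselines}\label{baselineproof:sec}

A frequency-based algorithm has to treat any two keys as if they were held by the same users. We can therefore argue as in Lemma~\ref{hidden:lemma}(b) for all pairs of keys at once.

\begin{proof}[Proof of Theorem~\ref{baseline:thm}]
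Here $\gamma=0$. Let $w:=\lceil L/\eps\rceil$, so that $\pi_w\ge1/2$ and $h(w)\le e$. Let $N:=\lfloor e^{L/5}\rfloor\ge2$ and $m_0:=\lceil2\ln N/\eps\rceil\le w$. From a fixed set of $N+N^2$ keys, choose distinct keys $x_1,\ldots,x_N$ uniformly at random, and call the others idle. Let $D$ be the dataset of single-key bags in which each $x_i$ has frequency $w$ and each idle key has frequency $m_0$. Let $S=M(D)$.

Fix $i<j$. Let $F$ consist of $x_i$, $x_j$ and the idle keys, and let $D_0$ be $D$ with the frequencies of $x_i$ and $x_j$ lowered to $m_0$. The other chosen keys determine $F$ and $D_0$. Given these keys, $\{x_i,x_j\}$ is a uniform pair from $F$. By Lemma~\ref{facts:lemma}(b),
\[
\Pr\big[M(D_0)\cap F=\{x_i,x_j\}\big]\le\frac{|F|\,h(m_0)}{\binom{|F|}2}\le\frac{2h(m_0)}{N^2} .
\]
Adding $w-m_0$ users with bag $\{x_i,x_j\}$ to $D_0$ yields a dataset with the same frequencies as $D$, and hence with the same output distribution. By Lemma~\ref{facts:lemma}(a) and \eqref{h:eq},
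\[
\Pr\big[S\cap F=\{x_i,x_j\}\big]\le\frac{2h(w)}{N^2}+h(w-m_0)\le\frac{3e}{N^2} .
\]
This bounds the probability that $S$ contains $x_i$ and $x_j$ and no idle key.

Let $J$ be the number of idle keys in $S$. Then $\E J\le N^2h(m_0)\le eN^4e^{-L}$. If $J\ge1$ we use $|S|\le(N+1)J$, and if $J=0$ we use $|S|\le1+\binom{|S|}2$. Therefore
\[
\E|S|\le1+\binom N2\frac{3e}{N^2}+2eN^5e^{-L}\le1+\frac{7e}2\le11 .
\]
Some choice of the keys thus has $\E|M(D)|\le11$, while $\Pi(D)\ge N/2\ge e^{L/5}/4$.
\end{proof}

\end{document}
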